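# Sharp growth rates for the mean number of stationary points of convex merit functions on Kostlan systems

Claude

*Autonomous unpublished manuscript*

## 1. COMPARISON OF EXTREMUM PROBLEMS

Consider a square system of equations on the unit sphere,

$$h_i(x)=0,\quad i=1,\dots,n,\qquad x\in S^n\subset\mathbb R^{n+1},\tag{1.1}$$

with tangential Jacobian matrix $J(x)$. A descent method replaces (1.1) by the minimization of $\varphi(h(x))$. We call $\varphi:\mathbb R^n\to[0,\infty]$ a *merit function* if it is convex, lower semicontinuous, and zero exactly at the origin. The usual choice is $q(y)=\sum y_i^2$. Hrouda [1] built two methods on the functions

$$\alpha(y)=\begin{cases}\max_i y_i&\text{if all }y_i\ge0,\\ \infty&\text{otherwise,}\end{cases}\qquad\qquad \beta(y)=\max_i|y_i|.$$

**Definition 1.** *A point $x$ is a false stationary point of $\varphi$ if $h(x)\neq0$ and $J(x)^Tp=0$ for some subgradient $p\in\partial\varphi(h(x))$.*

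For finite $\varphi$ these are exactly the non-roots from which no direction gives a first-order decrease. For $\beta$ they are Hrouda's B-stationary points of positive level. For $\alpha$ each of them is A-stationary.

As an intuitive argument for his methods, Hrouda suggested that $\alpha$ and $\beta$ have fewer stationary points than $q$ [1, footnote 33]. This raises the general question of which merit function has the fewest. We answer it on average, up to powers of $n$, for the standard model of a random system.

From now on the $h_i$ are independent *Kostlan forms* of a common degree $d\ge2$, that is, centred Gaussian forms with $\mathsf E\,h_i(x)h_i(x')=\langle x,x'\rangle^d$. The mean number of roots is $2d^{n/2}$ [2]. For a nonrandom $\varphi$, let $\mathcal N(\varphi)$ be the mean number of false stationary points. Put

$$v=\sqrt{\frac{2d}{d+1}},\qquad \kappa_d=d\,\frac{1+v}{2}.\tag{1.2}$$

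Table 1 collects the results. An entry $b$ means that the mean count is $b^{n/2}$, up to a power of $n$, for large $n$.

**Table 1.**

| | General $d$ | $d=2$ | Source |
|---|---|---|---|
| Roots | $d$ | $2$ | [2] |
| Infimum over finite merit functions | $\kappa_d$ | $2.154\ldots$ | Theorems 2, 3 |
| Infimum over norms; also $q$ | $2d-1$ | $3$ | Theorem 1 |
| $\alpha$ | $\ge1.2\,(2d-1)$ | $\ge3.6$ | Theorem 4 |
| $\beta$ | $\ge1.5\,(2d-1)$ | $\ge4.5$ | Theorem 4 |

In this model, then, Hrouda's suggestion fails by an exponential factor, and no norm improves the growth rate of least squares. Nevertheless, least squares is exponentially far from the best convex choice. The best rate is attained by an explicit function which, like $\alpha$, strongly favours residuals on one side of the origin.

Earlier mean counts concern one prescribed function. Critical points of a single random polynomial are counted in [3] [4]. The stationary points of $q$ correspond to critical points of $\langle u,h(x)\rangle$ on a product of spheres, and counts of this kind are studied in [5] [6]. Linear least squares on a sphere is treated in [7], and nonlinear least squares, by methods of physics, in [8]. Taylor's kinematic formula [9] allows general sets of residuals, but it gives signed counts. To our knowledge, the minimization of the count over the merit function has not been carried out in the literature.

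Throughout, $n$ exceeds an absolute constant, $m=n-1$, and $\sigma^2=1-1/d\in[\frac12,1)$. The letter $C$ denotes absolute constants. We write $X\gtrsim Y$ for $X\ge n^{-C}Y$, and $X\approx Y$ if this holds in both directions. **All these estimates are uniform in $d$ and $\varphi$.** The area $\omega_k$ of the unit sphere of $\mathbb R^k$ satisfies

$$\omega_k\approx(2\pi)^{k/2}/\sqrt{k!},\qquad 1\le k\le n.\tag{1.3}$$

## 2. THE MEAN NUMBER OF STATIONARY POINTS

**2.1. Residuals and normals.** For $w\in\mathbb R^n$, let $y=y(w)$ minimize $\varphi(y)+\frac12|y-w|^2$, and put $p=w-y$. The map $w\mapsto(y,p)$ is Minty's parametrization of the graph of $\partial\varphi$. It is bijective and Lipschitz, and almost everywhere $B=Dy$ is symmetric with $0\le B\le I$ [10].

On the open set $\mathcal M=\{w\mid y\ne0\}$ we have $\langle p,y\rangle\ge\varphi(y)>0$. There we define

$$u=p/|p|,\qquad s=\langle u,y\rangle>0,\qquad d\mu=|\det D(y+u)|\,dw.$$

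**Lemma 1.** *At almost every $w\in\mathcal M$ one of the following cases occurs.*

a) *The form $\langle u,dy\rangle$ vanishes, and so does the density of $\mu$.*

b) *There are an orthonormal basis $e_1,\dots,e_m$ of $u^\perp$, numbers $a_i,\lambda_i\ge0$ with $a_i+\lambda_i=1$, and a frame $w_1,\dots,w_n$ of unit $\mu$-volume such that*

$$dy(w_i)=a_ie_i,\quad du(w_i)=\lambda_ie_i\quad(i\le m),\qquad\langle u,dy(w_n)\rangle=1.\tag{2.1}$$

*If $\varphi$ is positively homogeneous, case* b) *occurs, and we may take $dy(w_n)=y/s$, $du(w_n)=0$.*

Proof. Since $\langle u,du\rangle=0$, case a) occurs if $Bu=0$.

Otherwise put $V=(Bu)^\perp$. On $V$ the bilinear form $\langle dy(\cdot),du(\cdot)\rangle$ equals $\langle B\,\cdot,(I-B)\,\cdot\rangle/|p|$, so it is symmetric and nonnegative. A vector of $V$ annihilated by $dy+du$ is therefore annihilated by both $dy$ and $du$. Such a vector lies in $\ker B$ and is parallel to $u$, hence is zero.

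Thus $dy+du$ maps $V$ isomorphically onto $u^\perp$. Write $dy=A(dy+du)$ on $V$. Then $A^T(I-A)$ is symmetric and nonnegative, so $A$ is symmetric with $0\le A\le I$. Its eigenvectors give $e_i$ and $w_i$. For any $w_n$ satisfying (2.1), the determinant of $d(y+u)$ in the frame is $\pm1$.

In the homogeneous case, moving $w$ in the direction $y$ rescales $y$ and leaves $p$ fixed. ∎

Put $Q(g)=\prod_{i=1}^m(a_i+\lambda_ig)$.

**Lemma 2.** *For $\rho>0$ and measurable $f\ge0$,*

$$\int f(y+\rho u)\,Q(\rho)\,d\mu\le\int_{|z|>\rho}f(z)\,dz,\tag{2.2}$$

*with equality if $\varphi$ is finite.*

Proof. By (2.1), the Jacobian of $z=y+\rho u$ with respect to $\mu$ is $Q(\rho)$. Also $|z|>\rho$, because $s>0$.

The subgradient inequality shows that $y$ is the unique minimizer of $\varphi$ on the closed ball of radius $\rho$ about $z$. So $z$ determines $(y,u)$, and the points $w$ above $z$ form a convex set. By the area formula this set is countable for almost every $z$, hence has at most one point.

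If $\varphi$ is finite and $|z|>\rho$, the optimality condition for a minimizer on that ball supplies such a point. The area formula now gives both assertions. ∎

**2.2. A random determinant.** Let $A=\operatorname{diag}(a_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$. Let $G_j$ be an $m\times j$ standard Gaussian matrix. Let $W_j$ be an independent symmetric $j\times j$ matrix whose entries on and above the diagonal are independent centred Gaussians, of variance $2\sigma^2$ on the diagonal and $\sigma^2$ above it. Define

$$D_j=\det\begin{pmatrix}W_j-sI&G_j^T\Lambda\\-G_j&A\end{pmatrix},\qquad\Delta=\frac{\mathsf E|D_n|}{n!},$$

$$P(g)=Q(-g)\,e^{sg-\sigma^2g^2/2}=\sum_j c_jg^j.$$

The normalization $a_i+\lambda_i=1$ plays no role in this subsection. The next lemma is akin to the dualities for characteristic polynomials in [11].

**Lemma 3.** *We have*

$$\mathsf ED_j=(-1)^jj!\,c_j,\qquad \mathsf ED_j^2=\frac{j!\,(j+2)!}{6}\left(3c_j^2-4c_{j-1}c_{j+1}+c_{j-2}c_{j+2}\right).\tag{2.3}$$

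*Consequently, for every $r>0$,*

$$\Delta\le2(n+1)\,r^{-n}\max_{|g|=r}|P(g)|.\tag{2.4}$$

Proof. We first prove (2.3) with $D_j$ replaced by $\det\sum_iz_i\zeta_i\zeta_i^T$ and $P$ by $\prod_i(1-z_ig)$. Here the $z_i$ are finitely many real numbers and the $\zeta_i$ are independent standard Gaussian vectors of $\mathbb R^j$.

By the Cauchy–Binet formula, the determinant is $\sum_{|I|=j}\delta_I\prod_{i\in I}z_i$, where $\delta_I=\det(\zeta_i,\ i\in I)^2$. Gram–Schmidt orthogonalization gives $\mathsf E\delta_I=j!$. If $|I\setminus I'|=l$, it gives

$$\mathsf E\,\delta_I\delta_{I'}=(l!)^2\prod_{i=l+1}^ji(i+2)=\frac{j!\,(j+2)!}{(l+1)(l+2)}.$$

A monomial with $j-l$ squared variables and $2l$ simple ones arises from $\binom{2l}l$ pairs $(I,I')$. Its coefficient in $c_{j-i}c_{j+i}$ is $\binom{2l}{l-i}$. The second identity therefore follows from

$$3\binom{2l}{l}-4\binom{2l}{l-1}+\binom{2l}{l-2}=\frac6{(l+1)(l+2)}\binom{2l}l .$$

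Returning to $D_j$, we may assume by continuity that all $a_i>0$. Then

$$D_j=\det A\cdot\det(W_j-sI+G_j^T\Lambda A^{-1}G_j).$$

Take $z_i=\lambda_i/a_i$ for $i\le m$, and adjoin $L$ copies of each of the numbers $\pm\sigma/\sqrt{2L}-s/(2L)$. As $L\to\infty$, the adjoined matrices sum in the limit to $W_j-sI$, with convergence of all moments. The product of the adjoined factors tends to $e^{sg-\sigma^2g^2/2}$. This proves (2.3). Cauchy's estimate for the coefficients gives (2.4). ∎

The main tool is a converse of (2.4). Its proof by successive differentiation is modelled on Gurvits's capacity method [12]. Here the coefficients may have either sign, and the positive axis is replaced by a complex ray.

**Lemma 4.** *If $0\le s\le n$ and $\pi/2\le\theta\le2\pi/3$, then*

$$\Delta\gtrsim\inf_{r>0}\frac{|P(re^{i\theta})|}{r^{n-2}}.\tag{2.5}$$

Proof. Increasing the $a_i$ does not decrease $|P|$ on the ray, and $\Delta$ is continuous in the $a_i$. So we may assume $P(0)\ne0$.

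Each derivative of $P$ is a polynomial times $e^{sg-\sigma^2g^2/2}$. Rolle's theorem, applied also to the two unbounded intervals, accounts for all its zeros. They are therefore real, and $0$ is at most a simple zero. For $2\le j\le n-2$ put

$$f_j=P^{(n-2-j)},\qquad\gamma_j=\inf_{r>0}|f_j(re^{i\theta})|/r^j.$$

The quotient tends to infinity as $r\to0$. It does so also as $r\to\infty$, since $\cos2\theta<0$. Hence the infimum is attained.

1\. Let $j<n-2$, and let $g=re^{i\theta}$ attain $\gamma_j$. Then $\operatorname{Re}(gf_j'/f_j)=j$, so $|f_j'/f_j|\ge j/r$. If the $x_i$ are the zeros of $f_{j+1}$, then

$$L:=\frac{f_j}{f_{j+1}}=s-\sigma^2g+\sum_i\frac1{g-x_i},\qquad |L'|\le\sigma^2+\sum_i\frac1{|g-x_i|^2}=\frac{|\operatorname{Im}L|}{r\sin\theta}.$$

As $f_j'/f_j=L+L'/L$, we get $|L|\ge(j-\frac32)/r$. Hence $\gamma_j\ge(j-\frac32)\gamma_{j+1}$, and so

$$\gamma_2\ge\tfrac12(n-5)!\,\gamma_{n-2}.\tag{2.6}$$

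2\. Write $f_2(g)=b\prod_i(g-x_i)\,e^{sg-\sigma^2g^2/2}$, where now $|x_1|\le|x_2|\le\cdots$ are the zeros of $f_2$. Their number is between $n-4$ and $2n$. Put

$$U=|b|\max(1,|x_1|)\max(1,|x_2|)\prod_{i\ge3}|x_i|.$$

The choice $r=\min(1,|x_3|)/(2n)$ shows that $\gamma_2\le Cn^2U$. On the other hand, the coefficient of $g^4$ in

$$f_2(ig)f_2(-ig)=b^2\prod_i(x_i^2+g^2)\,e^{\sigma^2g^2}$$

is at least $U^2/8$. This coefficient is a fixed quadratic form in the numbers $P^{(j)}(0)=\pm\mathsf ED_j$, $n-4\le j\le n$.

The determinant $D_j$ is affine in the last diagonal entry $X$ of $W_j$, with coefficient distributed as $D_{j-1}$. Since $\mathsf E|aX+a'|\ge|a|\,\mathsf E|X|\ge|a|/2$, we have $\mathsf E|D_{j-1}|\le2\,\mathsf E|D_j|$. Thus $U\le C\,\mathsf E|D_n|$. Together with (2.6), this proves (2.5). ∎

We record the case $\theta=\pi/2$. Put

$$E_k=\sum_{|I|=k}\ \prod_{i\in I}a_i^2\prod_{i\notin I}\lambda_i^2 .$$

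Then $|P(ir)|^2\ge E_kr^{2(m-k)}(\sigma r)^{2(k-1)}/(k-1)!$, and therefore

$$\Delta\gtrsim\sigma^k\sqrt{E_k/k!}\qquad(1\le k\le m,\ s\le n).\tag{2.7}$$

**2.3. The counting formula.** We use the Rice formula [13] for equations of the form $L_t\xi=b_t$. Here $\xi$ is a random vector with a density, $L_t$ is a surjective linear map, and the number of equations equals the dimension of $t$.

In this setting it suffices that $L_t$ and $b_t$ be locally Lipschitz in $t$. Indeed, the solutions $(t,\xi)$ form a locally Lipschitz affine bundle of the same dimension as the space of $\xi$. The Rice formula is the area formula for its projection to that space.

**Lemma 5.** *For every merit function,*

$$\mathcal N(\varphi)=\frac{2n\,d^{n/2}}{\omega_n}\int e^{-|y|^2/2}\,\Delta\,d\mu.\tag{2.8}$$

Proof. We count the zeros of $(h(x)-y,\ J(x)^Tu)$ on $S^n\times\mathcal M$.

Expansion of a Kostlan form at a pole shows that $h(x)$ and $J(x)/\sqrt d$ are independent and standard Gaussian. It also shows that the spherical Hessian of $\langle u,h\rangle$ is $d(W_n-\langle u,h(x)\rangle I)$, with $W_n$ independent of both. So the density of our field at zero is $(2\pi)^{-n}d^{-n/2}e^{-|y|^2/2}$.

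Condition on a zero. In the Jacobian matrix of the field, the row belonging to the $u$-component of $h-y$ reduces to $-\langle u,dy\rangle$. In case a) of Lemma 1 the determinant is thus zero. In case b) the remaining rows of $J$ form $\sqrt d\,G_n$. Expansion along the row just mentioned gives the absolute value $d^n|D_n|$ in the frame (2.1).

Since $\omega_{n+1}\omega_n=2(2\pi)^n/(n-1)!$, the mean number of pairs $(x,w)$ is the right-hand side of (2.8). It is finite, by (2.4) with $r=1$ and Lemma 2 with $\rho=1$. The subgradients $p$ belonging to one stationary point form a convex set. Hence, almost surely, each stationary point is counted once. ∎

Suppose that $\varphi$ is the gauge of a convex body whose support function is smooth and positive on the unit sphere, with positive definite Hessian on $u^\perp$. Then $(u,s)$ are coordinates on $\mathcal M$. The numbers $R_i=a_i/\lambda_i$ are the principal radii of the level surface through $y$, and Lemma 1 gives $\prod\lambda_i\,d\mu=du\,ds$. By (2.4),

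$$\mathcal N(\varphi)\lesssim\frac{d^{n/2}}{\omega_n}\iint e^{-|y|^2/2}\inf_{r>0}\ r^{-n}\max_{|g|=r}\Big|e^{sg-\sigma^2g^2/2}\prod_{i=1}^m(R_i-g)\Big|\,du\,ds.\tag{2.9}$$

## 3. NORMS

The symmetry of a norm enters through the Borsuk–Ulam theorem. We combine it with a Crofton-type count, as in the classical estimates of waists (compare [14]).

**Lemma 6.** *If $\varphi$ is a norm and $1\le k<m$, then*

$$\int_{k\le|y|^2\le k+1}e^{-|y|^2/2}\sqrt{E_k}\,d\mu\gtrsim\omega_n\sqrt{\frac{n!}{(n-k)!}}.\tag{3.1}$$

Proof. Let $X$ and $Y$ be standard Gaussian matrices of sizes $k\times n$ and $(m-k)\times n$. Let $\ell$ be uniform on $[\sqrt k,\sqrt{k+1}]$, and let all three be independent. Consider the $n$ equations

$$Xy=0,\qquad Yu=0,\qquad|y|=\ell\tag{3.2}$$

on $\mathcal M$. They always have a solution. Indeed, on a large sphere in $\mathcal M$ the map $w\mapsto(Xy,Yp)\in\mathbb R^{n-1}$ is odd and continuous, so it has a zero. We then rescale $y$ without changing $p$.

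We next show that $s$ is usually not too small at a solution. By John's theorem, the unit ball of $\varphi$ lies between an ellipsoid and its $\sqrt n$-fold dilate. Choose coordinates along the semiaxes $b_1\ge\dots\ge b_n$ of the ellipsoid. With $\varphi^\circ$ the dual norm,

$$s=\varphi(y)\varphi^\circ(u)\ge\frac{|(y_{k+1},\dots,y_n)|}{\sqrt n\,b_{k+1}}\cdot b_{k+1}|(u_1,\dots,u_{k+1})|.\tag{3.3}$$

Let $X'$ consist of the first $k$ columns of $X$, and $Y'$ of the last $m-k$ columns of $Y$. Each row of the inverse of a square Gaussian matrix has length distributed as $1/|N(0,1)|$. So with probability at least $\frac12$, the matrices $X$, $Y$, $X'^{-1}$, $Y'^{-1}$ all have norm at most $n^2$. In that event (3.2) and (3.3) give

$$s\ge n^{-1/2}(1+n^4)^{-2}\ge n^{-9}.$$

The mean number of solutions with $s\ge n^{-9}$ is therefore at least $\frac12$.

We now bound this mean by the Rice formula. At a solution, the last vector of the homogeneous frame of Lemma 1 changes only $|y|$. The Jacobian of (3.2) is thus $|y|/s$ times the determinant with columns $(a_iXe_i,\lambda_iYe_i)$, $i\le m$.

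Expand this determinant along its first $k$ rows. Given $Yu=0$, the maximal minors of $(Ye_i)$ are orthogonal in $L^2$ and have second moment $(m-k)!$. Given $Xy=0$, those of $(Xe_i)$ have second moment at most $k!$. The conditional second moment of the determinant is consequently at most $k!\,(m-k)!\,E_k$. Hence

$$1\lesssim(2\pi)^{-m/2}k^{-k/2}\sqrt{k!\,(m-k)!}\int_{k\le|y|^2\le k+1}\sqrt{E_k}\,d\mu.$$

Stirling's formula and (1.3) give (3.1). ∎

**Theorem 1.** *For Kostlan systems of degree $d\ge2$, every norm $\varphi$ satisfies*

$$\mathcal N(\varphi)\gtrsim(2d-1)^{n/2}.$$

*Moreover, $\mathcal N(q)\approx(2d-1)^{n/2}$.*

Proof. On the domain of (3.1) we have $s\le\sqrt n$. So (2.7), (2.8) and Lemma 6 give

$$\mathcal N(\varphi)^2\gtrsim\binom nk(d-1)^kd^{n-k},\qquad1\le k<m.$$

The largest term of the binomial expansion of $(2d-1)^n$ is among these. This proves the lower bound.

The function $q$ has the same false stationary points as the Euclidean norm, for which $|y|=R_i=s$. In (2.9) take $r^2=n/(1+\sigma^2)$. Since $-\frac12s^2+s\operatorname{Re}g=-\frac12|s-g|^2+\frac12r^2$, the integrand is at most

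$$e^{n/2}r^{-n}\max_{|g|=r}|s-g|^me^{-|s-g|^2/2}.$$

The maximum never exceeds $(m/e)^{m/2}$. For $s\ge2\sqrt n$ it is at most $(s-\sqrt n)^me^{-(s-\sqrt n)^2/2}$. Its integral is therefore $\lesssim(n/e)^{n/2}$, and

$$\mathcal N(q)\lesssim\big(d(1+\sigma^2)\big)^{n/2}=(2d-1)^{n/2}.\qquad∎$$

## 4. GENERAL CONVEX MERIT FUNCTIONS

**4.1. The lower bound.** We now drop both symmetry and homogeneity. Lemma 2 takes the place of Lemma 6, and we use a slanted ray in Lemma 4.

**Theorem 2.** *For Kostlan systems of degree $d\ge2$, every finite merit function satisfies $\mathcal N(\varphi)\gtrsim\kappa_d^{\,n/2}$.*

Proof. With $v$ as in (1.2), we have $\sigma^2=2(v^2-1)/v^2$. Put

$$\eta=\frac{v(v-1)}2,\quad\rho^2=(1-\eta)n,\quad b=\frac v{2(v+1)},\quad r_0^2=\frac{v^2n}{2(v+1)},\quad\cos\theta=-\frac{\sqrt{2-v}}2 .$$

Then $0.08<\eta<0.3$ and $0<b<1$, and we can take $\pi/2<\theta<2\pi/3$. Direct substitution gives

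$$\cos2\theta=-\frac v2,\quad r_0\cos\theta=-b\rho,\quad r_0\cos3\theta=\frac{v\rho}2,\quad-\sigma^2r_0^2\cos2\theta=\eta n.$$

1\. Let $g=\tau r_0e^{i\theta}$ with $\tau>0$. Then

$$|a_i-\lambda_ig|\ge\operatorname{Re}\big[-e^{2i\theta}(a_i-\lambda_ig)\big]=\frac v2(a_i+\lambda_i\tau\rho).$$

The inequality between the weighted arithmetic and geometric means gives

$$Q(\tau\rho)\ge Q(\rho)\tau^T,\qquad T=\sum_i\frac{\lambda_i\rho}{a_i+\lambda_i\rho}.\tag{4.1}$$

Put $z=y+\rho u$, so that $|z|^2=|y|^2+2\rho s+\rho^2$. For $s\le n$, Lemma 4 yields

$$e^{-|y|^2/2}\Delta\gtrsim\Big(\frac v{2r_0}\Big)^ne^{n/2}\,e^{-|z|^2/2}Q(\rho)\,\exp\inf_{\tau>0}F(\tau).\tag{4.2}$$

Here, with $Z=T-\rho s-\rho^2$ and $\zeta=\rho s/(\eta n)$,

$$F(\tau)=(Z+2)\log\tau+\eta n\Big[(1-\zeta)\Big(\frac{\tau^2-1}2-\log\tau\Big)+\zeta\Big(\frac{\tau^2+1}2-b\tau\Big)\Big].$$

2\. Consider the measure $d\nu=(2\pi)^{-n/2}e^{-|z|^2/2}Q(\rho)\,d\mu$. By Lemma 2, its image under $z$ is the standard Gaussian measure restricted to $|z|^2>(1-\eta)n$. So the set

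$$\mathcal G=\{|z|^2\le(1+\eta/2)n\}$$

has $\nu(\mathcal G)\ge0.9$. On $\mathcal G$ we have $0\le\zeta\le\frac34$, $\rho s\le n$ and $s\le n$.

Apply (2.2) to the Gaussian density at the radii $\tau\rho$, where $\tau=e^{\pm1/\sqrt n}$. Using (4.1), we obtain

$$1\ge\int\exp\Big(T\log\tau-(\tau-1)\rho s-\frac{\tau^2-1}2\rho^2\Big)d\nu\ge\int_{\mathcal G}e^{\pm Z/\sqrt n-3}\,d\nu.$$

By Markov's inequality, the set $\mathcal G'=\mathcal G\cap\{|Z|\le6\sqrt n\}$ has $\nu(\mathcal G')\ge\frac12$.

3\. On $\mathcal G'$,

$$F(\tau)\ge(Z+2)\log\tau+\frac{\eta n}4\Big(\frac{\tau^2-1}2-\log\tau\Big).$$

The right-hand side is least at $\tau^2=1-4(Z+2)/(\eta n)$. There its first term is at least $-C$ and its second is nonnegative. We integrate (4.2) over $\mathcal G'$ and use (2.8) and (1.3):

$$\mathcal N(\varphi)\gtrsim d^{n/2}\sqrt{n!}\;e^{n/2}\Big(\frac v{2r_0}\Big)^n\approx\Big(\frac{d\,nv^2}{4r_0^2}\Big)^{n/2}=\kappa_d^{\,n/2}.\qquad∎$$

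**4.2. A function attaining the bound.** Define

$$\varphi_*(y)=\max_{|u|=1}\frac{\langle u,y\rangle}{H(u_1)},\qquad H(\xi)=\log(1+e^{M\xi}),\quad M=n^8.\tag{4.3}$$

This is a finite, positively homogeneous merit function. It is designed so that its sublevel sets imitate circular cones with vertex at the origin, opening from a ray to a half-space. The following calculation handles these cones.

**Lemma 7.** *Given $R>0$, define $p\in(0,1)$ by $\sigma^2R^2=(1-p)^3/p$, and put $r=\sqrt{1-p}/\sigma$. Then for every $\ell\ge0$,*

$$\frac{\ell\,e^{-\ell^2/2}}{\sqrt{\ell^2+R^2}}\cdot\max_{|g|=r}\frac{|R-g|\,|e^{-\sigma^2g^2/2}|}{r}\le\sqrt{\frac{1+v}2}.$$

Proof. With $x=\operatorname{Re}g$, the logarithm of the expression under the maximum is

$$\tfrac12\log(R^2-2Rx+r^2)-\sigma^2x^2+\tfrac12\sigma^2r^2-\log r.$$

This is concave in $x$ and stationary at $\sigma x=-\frac12\sqrt{p(1-p)}$. Its maximum $\Phi$ satisfies

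$$\Phi=-\tfrac12\log p+\tfrac14(1-p)(2-p),\qquad\frac{d\Phi}{dR}=\frac{\sigma(2-p)\sqrt p}{2\sqrt{1-p}}.$$

Write $R=1/\varrho-\varrho$ with $0<\varrho<1$. The first factor in the lemma is greatest at $\ell^2=1-\varrho^2$. Its logarithm there is $\Psi=\log\varrho-\frac12(1-\varrho^2)$, and $d\Psi/dR=-\varrho$.

The sum $\Phi+\Psi$ tends to $0$ as $R\to0$ and to $\log\sigma<0$ as $R\to\infty$. At a stationary point $\varrho=d\Phi/dR$. Hence

$$1-\varrho^2=\varrho R=\tfrac12(1-p)(2-p),\qquad\text{that is,}\qquad\varrho^2=\tfrac12p(3-p).$$

Comparison with $(d\Phi/dR)^2$ gives $2(1-p)(3-p)=\sigma^2(2-p)^2$, so $2-p=v$. There

$$\Phi+\Psi=\tfrac12\log(\varrho^2/p)=\tfrac12\log\tfrac{1+v}2>0.\qquad∎$$

**Theorem 3.** *For Kostlan systems of degree $d\ge2$, the function* (4.3) *satisfies $\mathcal N(\varphi_*)\approx\kappa_d^{\,n/2}$.*

Proof. Only the upper bound remains to be proved. The function $H-\xi H'$ has derivative $-\xi H''$ and tends to $0$ at $\pm\infty$. Hence $0<H-\xi H'\le\log2$.

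Let $\mathbf e$ be the first coordinate vector, and put $\xi=u_1$, $c=\sqrt{1-\xi^2}$. At a unit vector $u$, the Hessian of $|u|H(u_1/|u|)$ on $u^\perp$ is

$$(H-\xi H')I+H''\,(\mathbf e-\xi u)(\mathbf e-\xi u)^T>0.$$

So this function is the support function of $\{\varphi_*\le1\}$, and (2.9) applies. On the level $t$, put $R=t(H-\xi H')$, $\chi=tH'$ and $\ell=c\chi$. Then

$$y=Ru+\chi\mathbf e,\qquad s=tH=R+\chi\xi,\qquad|y|^2=s^2+\ell^2.$$

The principal radii are $R$, with multiplicity $N=n-2$, and $R+tc^2H''$. All are at most $3M^2s$, because $H'\le MH$ and $H''\le MH'$. Further, $H\le2H'/M$ for $\xi\le0$, and $H-\xi H'\le2H'/M$ for $\xi\ge0$. Hence

$$\min(R,s)\le2\chi/M.\tag{4.4}$$

On the region $|y|>n$, take $r=1$ in (2.9) and use $|y|^2\ge(n^2+s^2)/2$. This region contributes at most $d^{n/2}e^{-n^2/4+Cn\log n}$.

Let $|y|\le n$, so that $s\le n$ and $\ell\le n$. The density of $\xi$ under $du/\omega_n$ is at most $nc^{N-1}$, and $\int_{-1}^1 d\xi/c=\pi$. It therefore suffices to find, at each point, some $r\in[1/n,n]$ with

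$$I(r):=e^{-(s^2+\ell^2)/2}\max_{|g|=r}\Big(\frac{c|R-g|}r\Big)^N\big|e^{sg-\sigma^2g^2/2}\big|\le C\Big(\frac{1+v}2\Big)^{N/2}.\tag{4.5}$$

We distinguish three cases.

1\. $R\le n^{-2}$. For $r=1/n$ we have $I(r)\le(1+1/n)^Ne^2\le C$.

2\. $R>n^{-2}$ and $s\le n^{-4}$. Here $\xi<0$. Put $\tilde\ell=cR/|\xi|=\ell R/(R-s)$. Then

$$\tilde\ell^2\le\ell^2+C,\qquad c=\tilde\ell\big/\sqrt{\tilde\ell^2+R^2}.$$

Apply Lemma 7 to $R/\sqrt N$ and $\tilde\ell/\sqrt N$, and take $r=\sqrt{N(1-p)}/\sigma$. The equation for $p$ gives $1-p\ge n^{-2}$, so $1/n\le r\le n$. As $|e^{sg}|\le e$, (4.5) follows.

3\. $R>n^{-2}$ and $s>n^{-4}$. By (4.4), $\chi\ge n^4/2$, so $c\le2n^{-3}$. Take $r=\sqrt N/\sigma$. Then $c|R-g|\le c(\chi+s+r)\le\ell+1/n$, and

$$(\ell+1/n)^Ne^{-\ell^2/2}\le C(N/e)^{N/2}.$$

With $x=\operatorname{Re}g$, the inequality $\sigma^2\ge\frac12$ gives

$$e^{-s^2/2}\big|e^{sg-\sigma^2g^2/2}\big|=e^{-s^2/2+sx-\sigma^2x^2+N/2}\le e^{N/2}.$$

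Thus $I(r)\le C\sigma^N\le C$. ∎

Remark 1. The function $\varphi_*$ does not depend on $d$. Since $d<\kappa_d<2d-1$, it gains an exponential factor over every norm. Yet no finite merit function brings the mean number of false stationary points within a subexponential factor of the mean number of roots.

## 5. THE TWO MINIMAX FUNCTIONS

**5.1. Comparison with least squares.** We return to the functions of [1].

**Theorem 4.** *For Kostlan systems of degree $d\ge2$, and all $n$ exceeding an absolute constant,*

$$\mathcal N(\alpha)\ge\big(1.2\,(2d-1)\big)^{n/2},\qquad\mathcal N(\beta)\ge\big(1.5\,(2d-1)\big)^{n/2}.$$

Proof. The sublevel sets are the cubes $[\varepsilon t,t]^n$, with $\varepsilon=0$ for $\alpha$ and $\varepsilon=-1$ for $\beta$. Fix a set $I$ of $k$ indices, $1\le k<m$. Consider the part of $\mathcal M$ where $1<t<1+1/n$ and the following conditions hold:

a) for $i\in I$, $u_i=0$ and $\varepsilon t<y_i<t$;

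b) for $i\notin I$, either $u_i>0$ and $y_i=t$, or $u_i<0$ and $y_i=\varepsilon t$;

c) for the first index $i_0\notin I$, $u_{i_0}>0$.

On this part $k$ of the $a_i$ equal $1$ and the others vanish, so $E_k=1$. Also $s\le t\sqrt n\le n$. The Jacobian of $y+u$ gives

$$d\mu=(s/t)\,dt\,du\,dy_I,$$

where $du$ is area on the unit sphere of $\mathbb R^{n-k}$. We have $s/t\ge u_{i_0}$, and the mean of $u_{i_0}$ over each admissible orthant is at least $1/n$. Put

$$A_\varepsilon=\frac1{\sqrt{2\pi}}\int_\varepsilon^1e^{-x^2/2}dx,\qquad B_\varepsilon=\frac{e^{-\varepsilon^2/2}+e^{-1/2}}2.$$

Summation over the signs of $u$ shows that the integral of $e^{-|y|^2/2}$ over our part is

$$\gtrsim\omega_{n-k}(2\pi)^{k/2}A_\varepsilon^kB_\varepsilon^{n-k}.$$

We sum over $I$ and apply (2.7), (2.8) and (1.3):

$$\mathcal N\gtrsim d^{n/2}\binom nk^{3/2}(\sigma A_\varepsilon)^kB_\varepsilon^{n-k}.$$

Choosing $k$ to give the largest term, we obtain

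$$\mathcal N\gtrsim\big[(2d-1)\,G(\sigma^{2/3})\big]^{n/2},\qquad G(x)=\frac{(A_\varepsilon^{2/3}x+B_\varepsilon^{2/3})^3}{1+x^3}.$$

The derivative of $G$ has the sign of $A_\varepsilon^{2/3}-B_\varepsilon^{2/3}x^2$. So the minimum of $G$ on $[2^{-1/3},1]$ is at an endpoint.

For $\alpha$ we have $A_0^{2/3}>0.488$ and $B_0^{2/3}>0.864$, which gives $G>1.23$. For $\beta$ we have $A_{-1}^{2/3}>0.775$ and $B_{-1}^{2/3}>0.716$, which gives $G>1.57$. The margins absorb the power of $n$. ∎

Remark 2. The points counted by $\mathcal N(\alpha)$ all lie in the single sign cell $\{h\ge0\}$. On average they already outnumber, exponentially, the stationary points of $q$ on the whole sphere.

**5.2. Conclusion.** Hrouda's method A changes least squares in two ways. It replaces a ball by a polyhedron, and it approaches the zero residual from one side. For Kostlan systems, both of his cubes raise the growth rate of the mean count. Asymmetry, on the other hand, is necessary for any finite homogeneous merit function that lowers the rate, and (4.3) lowers it as far as convexity permits.

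The theorems count stationary points of every type, including saddles. They do not compare local minima alone, basins of attraction, or running times. By Markov's inequality, the upper bounds also hold with probability at least $1-1/n$. The lower bounds are proved only for the mean, and we leave open whether they hold for most individual systems.

## Summary

For $n$ independent Kostlan equations of degree $d\ge2$ on $S^n$, we study the mean number of non-root stationary points of a nonrandom convex function of the residual that vanishes only at the origin. The following statements hold for large $n$, up to powers of $n$, uniformly in $d$.

The infimum over norms is $(2d-1)^{n/2}$, and least squares attains it. The infimum over all finite convex merit functions is the exponentially smaller number $\big(\tfrac d2(1+\sqrt{2d/(d+1)})\big)^{n/2}$, and an explicit asymmetric gauge attains it. Both of Hrouda's minimax functions have exponentially more stationary points on average than least squares.
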